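\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Strategy-proofness and extreme ballots]{Strategy-proofness and extreme
ballots in bounded distributive lattices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Savaglio and Vannucci proved that a top-only voting rule for finitely many
voters on a bounded distributive lattice is strategy-proof on the full unimodal
domain, or on the full locally strictly unimodal domain, exactly when it is an
iterated median of ballots and constants. A short proof of their five-way
characterization is given, for lattices of any cardinality. A tie-breaking
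argument links the two domains, and the cancellation law shows that a
strategy-proof rule is determined by the profiles at which everybody votes for
the bottom or the top of the lattice. Each representation then has to be
checked at those profiles only. The one result used without proof is
Szpilrajn's order-extension theorem.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that each member of a committee names a favourite alternative, and that
a fixed rule turns those ballots into a decision. The rule is
\textit{strategy-proof} if no member can ever gain by naming something else.
When the alternatives are sets of projects, or lists of grades, they form a
distributive lattice, and it is natural to assume that preferences are single
peaked with respect to that lattice. Two questions then arise:

$(i)$ \emph{what form must a strategy-proof rule take?}

$(ii)$ \emph{does the answer depend on how single peakedness is defined?}

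Moulin (1980) answered the first question on the line, and Danilov (1994) on
trees. Savaglio and Vannucci (2014), henceforth SV, treat all bounded
distributive lattices and two notions of single peakedness,
\textit{unimodality} and \textit{locally strict unimodality}. The two domains
can be disjoint. Nevertheless the main result of SV, their Theorem 1, shows
that both have the same strategy-proof rules. It describes those rules by a
monotonicity condition, by trees of medians, and by committees.

The proof in SV compares each domain with the monotonicity condition through a
separate construction. It then derives a median identity, iterates the identity
to build a tree, and multiplies out the tree to obtain a committee formula. This
note proves the same theorem, under the same hypotheses, with less work.

\begin{itemize}
\item \textit{No representation has to be derived.} A monotonic rule is
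determined by its values at the $2^{n}$ profiles of extreme ballots, where $n$
is the number of voters. It therefore equals any lattice polynomial with the
same values there. The median identity and the passage to a normal form are not
needed.

\item \textit{One test preference serves both domains.} The ties of a unimodal
preference can always be broken so as to make it locally strictly unimodal, and
breaking ties never destroys a profitable manipulation.

\item \textit{Distributivity enters through one elementary fact.} For each $x$,
the map $u\mapsto (x\wedge u,x\vee u)$ is one-to-one and preserves meets and
joins.
\end{itemize}

Section 2 explains the idea. Section 3 gives the definitions and statements,
and Section 4 illustrates them on the Boolean square. Section 5 records what is
borrowed and compares the argument with earlier ones. All proofs are in
Appendix 1. Appendix 2 matches the trees used here with the automata of SV.

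\section{Why do two extreme ballots suffice?}

Think of outcomes as sets of projects, and take a voter whose favourite set is
$x$. Two features of an outcome $u$ matter to her. She wants $x\cap u$ to be
large, so that her projects are adopted. She wants $x\cup u$ to be small, so
that other projects are not.

Fix the other ballots under a strategy-proof rule. Voting for everything yields
the largest outcome she can reach, hence the best attainable $x\cap u$. Voting
for nothing yields the smallest outcome, hence the best attainable $x\cup u$.
The rule does not know how she weighs the two features, so her sincere ballot
must be optimal for both. But $x\cap u$ and $x\cup u$ together determine $u$.
\textit{The results of the two extreme ballots therefore determine the result
of every ballot.} Lemma 3 below is the formal version of this observation.

\section{Model and results}

Let $N=\{1,\dots ,n\}$, $n\geq 1$, be the set of voters. Let
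$\mathcal{X}=(X,\leqslant )$ be a distributive lattice, possibly infinite, with
least element $\bot $ and greatest element $\top $. The empty meet is $\top $
and the empty join is $\bot $. \textbf{Intervals} and the \textbf{median} are
given by
\begin{equation*}
[x,y]=\{z\in X:x\wedge y\leqslant z\leqslant x\vee y\},\qquad
\mu (x,y,z)=(x\wedge y)\vee (y\wedge z)\vee (x\wedge z).
\end{equation*}
The betweenness relation $B_{\mathcal{X}}$ consists of the triples $(x,z,y)$
with $z\in [x,y]$.

\begin{definition}
A \textbf{preference} is a total preorder $\succcurlyeq $ on $X$ with a unique
best outcome, its \textbf{peak}. Its strict and symmetric parts are $\succ $
and $\sim $. It is \textbf{unimodal} if $z\in [u,v]$ implies
$z\succcurlyeq u$ or $z\succcurlyeq v$. A preference with peak $x$ is
\textbf{locally strictly unimodal} if $z\in [x,y]\smallsetminus \{y\}$ implies
$z\succ y$. These two sets of preferences are denoted $U_{\mathcal{X}}$ and
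$S_{\mathcal{X}}$.
\end{definition}

A \textbf{voting rule} is a map $f:X^{N}\rightarrow X$. A \textbf{section} of
$f$ is a map $g:X\rightarrow X$ obtained from $f$ by fixing all ballots but one.

\begin{definition}
The rule $f$ is $B_{\mathcal{X}}$-\textbf{monotonic} if $g(x)\in [x,g(y)]$ for
every section $g$ and all $x,y\in X$. For a set $D$ of preferences, $f$ is
\textbf{strategy-proof} on $D^{N}$ if $g(x)\succcurlyeq g(y)$ for every section
$g$, all $x,y\in X$, and every ${\succcurlyeq }\in D$ with peak $x$.
\end{definition}

\begin{definition}
The rule $f$ is a \textbf{polynomial} if it is given by a finite expression
built from the ballots $x_{1},\dots ,x_{n}$ and constants in $X$ using
$\wedge $ and $\vee $. It is \textbf{l-median tree-automata representable
(l-MTAR)} if it is given by a finite expression built from ballots and
constants using $\mu $ (see Appendix 2). It is a \textbf{generalized weak
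committee voting rule} if
\begin{equation}
f(x_{N})=\bigvee_{S\in \mathcal{C}}\Big( c_{S}\wedge \bigwedge_{i\in S}x_{i}\Big)
\qquad \text{for all }x_{N}\in X^{N},  \label{committee}
\end{equation}
where $\mathcal{C}\subseteq \mathcal{P}(N)$ is closed under supersets and the
$c_{S}\in X$ are constants.
\end{definition}

A profile is \textbf{extreme} if it lies in $\{\bot ,\top \}^{N}$. Write
$e_{S}$ for the profile at which the members of $S$ vote $\top $ and the others
vote $\bot $. Given $f$, attach an expression $t_{w}$ to each word
$w\in \{\bot ,\top \}^{k}$, $0\leq k\leq n$, by
\begin{equation*}
t_{w}=f(w)\quad \text{if }k=n,\qquad
t_{w}=\mu (t_{w\bot },x_{k+1},t_{w\top })\quad \text{if }k<n.
\end{equation*}
The expression $t_{\varnothing }$ attached to the empty word is the
\textbf{canonical tree} of $f$.

Write $z\sqsupseteq _{x}y$ for $z\in [x,y]$. By the definition of meet and join,
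\begin{equation}
z\sqsupseteq _{x}y\quad \Longleftrightarrow \quad
x\wedge z\geqslant x\wedge y\ \text{ and }\ x\vee z\leqslant x\vee y.
\label{order}
\end{equation}
Thus $B_{\mathcal{X}}$-monotonicity reads $g(x)\sqsupseteq _{x}g(y)$. The
following classical facts contain every use of distributivity in the proof.

\begin{claim}
Fix $x\in X$.

(a) An element $u\in X$ is determined by $x\wedge u$ and $x\vee u$. Hence
$\sqsupseteq _{x}$ is a partial order.

(b) If $z\sqsupseteq _{x}y$ and $z'\sqsupseteq _{x}y'$, then
$z\wedge z'\sqsupseteq _{x}y\wedge y'$ and $z\vee z'\sqsupseteq _{x}y\vee y'$.
\end{claim}

One external result is needed.\medskip

\noindent \textbf{Szpilrajn's Theorem} (Szpilrajn (1930)). \emph{Every partial
order on a set is contained in a linear order on that set.}\medskip

The first lemma connects the two domains.

\begin{lemma}
For every ${\succcurlyeq }\in U_{\mathcal{X}}$ there is a
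${\succcurlyeq '}\in S_{\mathcal{X}}$ with the same peak such that $z\succ y$
implies $z\succ 'y$.
\end{lemma}

The second supplies monotonic rules.

\begin{lemma}
Every polynomial is $B_{\mathcal{X}}$-monotonic.
\end{lemma}

The third will show that there are no others.

\begin{lemma}
Let $f$ be $B_{\mathcal{X}}$-monotonic. Then $f(e_{S})\leqslant f(e_{T})$
whenever $S\subseteq T$, and no other $B_{\mathcal{X}}$-monotonic rule agrees
with $f$ at all extreme profiles.
\end{lemma}

Together they give Theorem 1 of SV.

\begin{theorem}[Savaglio and Vannucci]
Let $\mathcal{X}$ be a bounded distributive lattice and $N$ a finite set of
voters. For a voting rule $f:X^{N}\rightarrow X$ the following are equivalent:

(i) $f$ is $B_{\mathcal{X}}$-monotonic;

(ii) $f$ is strategy-proof on $U_{\mathcal{X}}^{N}$;

(iii) $f$ is strategy-proof on $S_{\mathcal{X}}^{N}$;

(iv) $f$ is l-MTAR;

(v) $f$ is a generalized weak committee voting rule.

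\noindent In that case $f$ is computed by its canonical tree, and
\eqref{committee} holds with $\mathcal{C}=\mathcal{P}(N)$ and $c_{S}=f(e_{S})$.
\end{theorem}

Other representations can be checked in the same way. An example is the lattice
form of Moulin's phantom-voter formula. Call $f$ \textbf{anonymous} if it is
invariant under permutations of the ballots. For a list of $2n+1$ elements of
$X$, let $\mu ^{\ast }$ be the join of the meets of all its sublists of length
$n+1$.

\begin{corollary}
A voting rule $f$ is anonymous and satisfies the conditions of Theorem 1 if and
only if $f(x_{N})=\mu ^{\ast }(x_{1},\dots ,x_{n},c_{0},\dots ,c_{n})$ for some
constants $c_{0}\leqslant \dots \leqslant c_{n}$ in $X$.
\end{corollary}

\section{A simple example: extreme ballots and ties in the Boolean square}

Let $X=\{\bot ,p,q,\top \}$ with $p$ and $q$ incomparable, and let $n=2$.
Suppose that a $B_{\mathcal{X}}$-monotonic rule selects $\top $ at
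$(\top ,\top )$ and $\bot $ at the other three extreme profiles. The polynomial
$x_{1}\wedge x_{2}$ does the same. By Lemmas 2 and 3, the rule is
$x_{1}\wedge x_{2}$ at all sixteen profiles.

Now give the voters the unimodal preferences
\begin{equation*}
p\succ _{1}\top \succ _{1}\bot \sim _{1}q,\qquad
q\succ _{2}\top \succ _{2}\bot \sim _{2}p.
\end{equation*}
Neither is locally strictly unimodal, because $\bot \in [p,q]$. Lemma 1 breaks
both ties in favour of $\bot $:
\begin{equation*}
p\succ _{1}'\top \succ _{1}'\bot \succ _{1}'q,\qquad
q\succ _{2}'\top \succ _{2}'\bot \succ _{2}'p.
\end{equation*}
The new preferences are not unimodal, because $p,q\in [\bot ,\top ]$, but they
keep every strict comparison. For instance, sincere voting gives
$p\wedge q=\bot $, and under either pair of preferences both voters gain if
they both vote $\top $. So joint manipulations also carry over from
$U_{\mathcal{X}}$ to $S_{\mathcal{X}}$.

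\section{Related literature and concluding remarks}

Theorem 1 belongs to SV, and this note contributes only a proof. Their
Theorems 2 and 3, on coalitions, are separate results and are not reproved
here. The savings over their proof of Theorem 1 are as follows.

$(i)$ For locally strictly unimodal preferences, SV verify
Suzumura-consistency (their Claim 2), define a second test relation by four
clauses, extend it separately on an interval and on its complement, and glue
the two extensions. Here one tie-break gives $(iii)\Rightarrow (ii)$ directly.

$(ii)$ SV show that medians preserve monotonicity by expanding the median
(their Lemma 2). It is enough to treat $\wedge $ and $\vee $, where the
statement is the distributive law.

$(iii)$ SV establish $g(x)=\mu (g(\bot ),x,g(\top ))$ from the two normal forms
of the median and iterate it (their Lemma 3). They then expand the resulting
tree and regroup its terms. Here uniqueness follows from the cancellation law,
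which is needed for the tie-break anyway, and the two formulas are evaluated
only at ballots $\bot $ and $\top $.

Part of step $(iii)$ could instead be quoted from lattice theory. Marichal
(2009, Theorem 17) shows that the median identity characterizes polynomials,
and Couceiro and Marichal (2009, Proposition 8) give a shorter proof. Goodstein
(1967) shows that every polynomial has the form \eqref{committee} with
$c_{S}=f(e_{S})$. That route still requires deriving the median identity from
monotonicity, and it rests on the normal form theorem. The present proof uses
neither, and Goodstein's formula follows from Lemma 2 and Theorem 1.

Several ingredients are borrowed. Interval monotonicity as a reformulation of
strategy-proofness comes from Danilov (1994); see also Nehring and Puppe (2007).
The three-level preference used for $(ii)\Rightarrow (i)$ and the canonical
tree are those of SV. Claim 1 is textbook lattice theory (Birkhoff (1967)), and
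the orders $\sqsupseteq _{x}$ are familiar from median algebras (Bandelt and
Hedl\'{\i}kov\'{a} (1983)). The induction in Lemma 2 is standard, and Marichal
uses it for the median identity. On a line, extending preferences with ties to
single peaked linear orders is a known idea (see Fitzsimmons and Lackner
(2019)).

Lemma 3 has two close precedents. Goodstein's formula implies that a
\textit{polynomial} is determined by its extreme values. Jennings, Laraki,
Puppe and Varloot (2021) prove the same for strategy-proof rules \textit{on the
line}, through an explicit formula by cases, and use it to verify several
representations. Their reasoning depends on every ballot being comparable with
the outcome. Lemma 3 obtains uniqueness directly from monotonicity, in any
bounded distributive lattice, before a formula is known.

Later work on the theorem uses \textit{rich} domains: see the journal version,
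Savaglio and Vannucci (2019), as well as Vannucci (2019) and Savaglio and
Vannucci (2022). The last of these treats finite median semilattices through
meet-irreducible elements and a result of Monjardet (1990), and describes the
two 2019 arguments as similar. Richness there is the assumption that suitable
test preferences exist, which must still be verified for $S_{\mathcal{X}}$. The
step-by-step comparison above is with the 2014 text only.

\section{Appendix 1: Proofs}

\begin{proof}[Proof of Claim 1]
(a) If $x\wedge u=x\wedge v$ and $x\vee u=x\vee v$, then
\begin{equation*}
u=u\wedge (x\vee v)=(x\wedge u)\vee (u\wedge v)\leqslant v,
\end{equation*}
and $v\leqslant u$ by symmetry. So the relation \eqref{order}, which is plainly
reflexive and transitive, is antisymmetric.

(b) By distributivity, $u\mapsto x\wedge u$ and $u\mapsto x\vee u$ preserve
meets and joins. Take the meet, or the join, of the corresponding inequalities
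in \eqref{order}.
\end{proof}

\begin{proof}[Proof of Lemma 1]
Let $x$ be the peak of $\succcurlyeq $. By Claim 1(a) and Szpilrajn's Theorem,
$\sqsupseteq _{x}$ extends to a linear order $L$. Let $\succcurlyeq '$ rank
outcomes by $\succcurlyeq $ and break ties by $L$. This linear order keeps all
strict comparisons, hence also the peak. Let
$z\in [x,y]\smallsetminus \{y\}$. Then $z\succcurlyeq y$, by unimodality and
$x\succcurlyeq y$, and $L$ ranks $z$ strictly above $y$. So $z\succ 'y$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
A section of a polynomial is built from the identity map and constant maps
using $\wedge $ and $\vee $. The condition $g(x)\sqsupseteq _{x}g(y)$ holds for
the identity and for constants. By Claim 1(b) it passes to meets and joins.
\end{proof}

\begin{proof}[Proof of Lemma 3]
Let $g$ be a section of $f$ and let $x\in X$. The conditions
$g(\bot )\in [\bot ,g(x)]$ and $g(\top )\in [\top ,g(x)]$ say that
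\begin{equation}
g(\bot )\leqslant g(x)\leqslant g(\top ).  \label{bounds}
\end{equation}
Raising one ballot at a time from $\bot $ to $\top $ gives the first assertion.
Moreover,
\begin{equation*}
x\wedge g(x)\geqslant x\wedge g(\top )\qquad \text{and}\qquad
x\vee g(x)\leqslant x\vee g(\bot )
\end{equation*}
by monotonicity and \eqref{order}, and both are equalities by \eqref{bounds}.
By Claim 1(a), $g$ is therefore determined by $g(\bot )$ and $g(\top )$. So the
value of $f$ at a profile with $k\geq 1$ ballots outside $\{\bot ,\top \}$ is
determined by its values at two profiles with $k-1$ such ballots. Induction on
$k$ gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $g$ be any section of $f$, and let $x,y\in X$.

$(i)\Rightarrow (iii)$ Since $g(x)\in [x,g(y)]$, either $g(x)=g(y)$ or
$g(x)\succ g(y)$ for every ${\succcurlyeq }\in S_{\mathcal{X}}$ with peak $x$.

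$(iii)\Rightarrow (ii)$ If $g(y)\succ g(x)$ for a preference in
$U_{\mathcal{X}}$ with peak $x$, then by Lemma 1 the same holds for a
preference in $S_{\mathcal{X}}$ with peak $x$.

$(ii)\Rightarrow (i)$ Put $I=[x,g(y)]$. Give utility $2$ to $x$, utility $1$ to
the rest of $I$, and utility $0$ to all other outcomes. Each upper contour set
is one of the intervals $[x,x]$, $I$, $[\bot ,\top ]$. An interval containing
$u$ and $v$ contains $u\wedge v$ and $u\vee v$, hence all of $[u,v]$. So this
preference is unimodal, with peak $x$. By $(ii)$, $g(x)$ is at least as good as
$g(y)\in I$, so $g(x)\in I$.

$(iv)\Rightarrow (i)$ and $(v)\Rightarrow (i)$ Rules of both kinds are
polynomials, so Lemma 2 applies.

$(i)\Rightarrow (iv)$ and $(i)\Rightarrow (v)$ By Lemmas 2 and 3, $f$ equals
every polynomial that agrees with it at the extreme profiles. We check this for
the two stated formulas, using the first assertion of Lemma 3. At $e_{T}$, the
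committee formula has value $\bigvee_{S\subseteq T}f(e_{S})=f(e_{T})$. For the
tree, note that $\mu (a,\bot ,b)=a$ and $\mu (a,\top ,b)=b$ when
$a\leqslant b$. By downward induction on the length $k$ of $w$, the value of
$t_{w}$ at an extreme profile $x_{N}$ is thus $f(w,x_{k+1},\dots ,x_{n})$. For
$k=0$ this is $f(x_{N})$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
The formula is an anonymous polynomial, so it satisfies $(i)$ by Lemma 2.
Conversely, let $f$ be anonymous and $B_{\mathcal{X}}$-monotonic. Then
$f(e_{T})=c_{|T|}$ for some $c_{0}\leqslant \dots \leqslant c_{n}$, by Lemma 3.
At $e_{T}$ the arguments of $\mu ^{\ast }$ form a chain: $n-|T|$ copies of
$\bot $, then $c_{0},\dots ,c_{n}$, then $|T|$ copies of $\top $. So
$\mu ^{\ast }$ returns the middle term, which is $c_{|T|}$. Apply Lemmas 2
and 3.
\end{proof}

\section{Appendix 2: Tree automata}

The l-median tree automaton of SV has state set $X$ and the identity as output
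map. It reads a finite ternary tree whose leaves carry ballots or constants,
and assigns to each inner node the median of the states of its three children.
Its output is the state of the root, which is the value of the expression in
$\mu $ that the tree spells out. This gives Definition 3.

The displayed definition in SV quantifies over all labelled trees. That cannot
be meant literally, since the tree consisting of one leaf $\bot $ would force
$f$ to be constant. Their Example 10 and the proof of their Lemma 3 use one
fixed tree, the canonical tree of Section 3. Theorem 1 above covers both the
reading in which some fixed tree must compute $f$ and the reading in which the
canonical tree must do so: any tree gives $(i)$, and $(i)$ gives the canonical
tree.

\end{document}
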